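# On the Optimal Hidden Size for Sparse Self-Attention Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Likhosherstov, Choromanski and Weller showed that a self-attention module with fixed weights can approximate every $L\times L$ stochastic matrix that has at most $k$ nonzeros in each row and column and bounded ratios within rows. Only the input changes, and hidden size $O(k^2\log L)$ suffices at fixed accuracy. Over the reals, the moment curve lowers this to $4k$, with half of the coordinates holding the query and half the key. We ask: **Do queries and keys need separate room in the hidden state? What is the optimal hidden size?** We construct fixed weights that read both from the same coordinates. They have **hidden size $(2+o(1))k$** and approximate, to any accuracy and at any length, every such matrix without a dense $k\times k$ submatrix. This is optimal, because **almost all sparsity patterns require hidden size $2k-1$**, even with weights chosen for the pattern. For $h$ heads sharing one input, the optimum for almost all patterns is $(1+o(1))(2k-1)h$ as $kh\to\infty$. Below this threshold we determine the asymptotically optimal total variation error.

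## 1 Introduction

A Transformer layer [20] decides where each token looks by comparing queries with keys. The queries and keys of all heads are linear images of one vector per token, the hidden state. Once the weights are trained, this vector has to carry the whole attention pattern, so its size $d_{hid}$ limits which patterns can occur.

Likhosherstov, Choromanski and Weller [13] formalized this for sparse patterns with at most $k$ nonzeros in each row and column. They fix the weights, let the input depend on the target matrix, and obtain $d_{hid}=O(k^2\log L)$ by random projections. Later work focused on the dimension $d$ of queries and keys. This can be $O(k\log L)$ at low precision [6, 18] and $2k$ over the reals [2, 18]. Such results produce two vectors per token. Writing them side by side, as in [13], gives $d_{hid}=4k$. In the other direction, counting sign patterns shows that a typical pattern needs about $k$ coordinates. **Where between $k$ and $4k$ is the truth, and how does it grow with the number of heads $h$?**

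We show that the answer is **$2k-1$ coordinates per head**, up to lower-order terms.

| Bound on $d_{hid}$ | From known methods | This paper |
|---|---|---|
| Upper, one head, no dense $k\times k$ submatrix | $4k$ | $(2+o(1))k$ |
| Lower, one head, almost all supports | $k-1$ | $2k-1$ |
| Lower, $h$ heads, almost all supports | $(k-1)h$ | $(2k-1)h$ |

The moment curve with keys shared between heads handles all patterns with $d_{hid}=(2k-1)h+2k+1$. The last row therefore also settles the worst case within a factor $1+3/h$.

Our construction makes the query a shifted copy of the key and separates their two roles by scale. The lower bound uses convexity to halve the exponent in the usual counting argument. After fixing notation, we state and prove the results, extend them to causal self-attention, and discuss related work and limitations. Two lemmas are proved in the appendices.

## 2 Prerequisites: self-attention and sparse patterns

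Write $[L]=\{1,\dots,L\}$. Logarithms are natural. An input $X\in\mathbb R^{L\times d_{hid}}$ has rows $x_1,\dots,x_L$. Head $a\in[h]$ has weights $W^a_{\mathcal Q},W^a_{\mathcal K}\in\mathbb R^{d_{hid}\times d}$. Its *logits* and its *self-attention matrix* are
$$F^a=XW^a_{\mathcal Q}(W^a_{\mathcal K})^\top X^\top,\qquad M^a_{ij}=\frac{\exp F^a_{ij}}{\sum_{j'}\exp F^a_{ij'}} .$$

Following [13], a matrix is *$k$-nonzero-bounded* if every row and every column has at most $k$ nonzeros. We say that $M$ *$(\epsilon_1,\epsilon_2)$-approximates* a right stochastic matrix $A$ if, whenever $A_{ij'}\neq0$,
$$\frac{M_{ij}}{M_{ij'}}<\epsilon_1\ \text{ for }A_{ij}=0,\qquad\quad \left|\log\frac{M_{ij}}{M_{ij'}}-\log\frac{A_{ij}}{A_{ij'}}\right|<\epsilon_2\ \text{ for }A_{ij}\ne0. \tag{1}$$

A *$k$-pattern* is a tuple $(A^1,\dots,A^h)$ of right stochastic, $k$-nonzero-bounded $L\times L$ matrices. Given weights *express* the pattern if for all $\epsilon_1,\epsilon_2>0$ there is one input $X$ for which every $M^a$ $(\epsilon_1,\epsilon_2)$-approximates $A^a$. The setting of [13] is $h=1$. We need no bound on the ratios of nonzero entries.

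A $k$-nonzero-bounded matrix is *$\eta$-block-bounded* if every submatrix with at most $k$ rows and at most $k$ columns has at most $\eta k^2$ nonzeros. The rows and columns need not be consecutive.

In a *random $k$-pattern*, the $h$ supports are independent and uniform among those with exactly $k$ nonzeros in each row and column. The values on the supports are arbitrary. *With high probability* (w.h.p.) refers to $L\to\infty$ with the other parameters fixed.

## 3 Approximating sparse matrices with the smallest hidden size

### 3.1 The main results

**Theorem 1.**

1. *For every $\delta>0$ there are $\eta>0$ and $k_{\min}$ with the following property. For all $k\ge k_{\min}$ and $h\ge1$ there are weights with*
$$d\le(2+\delta)k,\qquad d_{hid}\le(2+\delta)kh$$
*that express every $k$-pattern in which $A^1$ is $\eta$-block-bounded.*
2. *For all $k,h\ge1$ there are weights with $d=2k$ and $d_{hid}=(2k-1)h+2k+1$ that express every $k$-pattern.*

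*In both parts the weights have entries in $\{0,\pm1\}$ and do not depend on $L$.*

Part 1 is the new construction. Part 2 is a direct adaptation of the polynomial method of [2]. The next theorem shows that neither leaves much room.

**Theorem 2.** *Fix $k,h,d_{hid}\ge1$ and $C,\zeta>0$, and put*
$$m=\left\lfloor\frac{d_{hid}+h}{2}\right\rfloor .$$
*W.h.p. a random $k$-pattern has the following property. Choose any weights and any input. In each row of each $M^a$, choose a threshold and mark the entries above it. If at most $CL$ entries are marked in total, then at most $(m+\zeta)L$ marked entries $(a,i,j)$ have $A^a_{ij}\neq0$.*

Informally, **a token can single out at most $(d_{hid}+h)/2$ random targets on average**, summed over all heads. This holds at any precision and for any $d$.

**Corollary 1.** *Let $0<\epsilon_1\le1$ and $\epsilon_2>0$. The following hold w.h.p. for a random $k$-pattern.*

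1. *The smallest hidden size $d_{\min}$ at which some weights and input satisfy (1) in every head obeys*
$$(2k-1)h\ \le\ d_{\min}\ \le\ (1+o(1))(2k-1)h,$$
*where $o(1)\to0$ as $kh\to\infty$. Fixed weights attain the upper bound.*
2. *Fix $d_{hid}$ and $\zeta>0$, and let all nonzero entries of the pattern equal $1/k$. For all weights and inputs, the total variation distance between corresponding rows of $M^a$ and $A^a$, averaged over rows and heads, is at least*
$$1-\frac{d_{hid}+h}{2kh}-2\zeta .$$
*Conversely, for $k'\le k$, error arbitrarily close to $1-k'/k$ is attained with $d_{hid}=(1+o(1))(2k'-1)h$, where $o(1)\to0$ as $k'h\to\infty$.*

### 3.2 Proof of Theorem 1: polynomial logits and the intuition behind the proof

Let $A_{\min}$ be the smallest nonzero entry of the pattern, and set $\tau=\log(\epsilon_1A_{\min})-1$. Call $G^a\in\mathbb R^{L\times L}$ *ideal* if
$$G^a_{ij}=\log A^a_{ij}\ \text{ when }A^a_{ij}\ne0,\qquad G^a_{ij}\le\tau\ \text{ otherwise}. \tag{2}$$
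Condition (1) holds if every entry of $F^a$ differs from that of an ideal matrix by less than $\min(\epsilon_2,1)/2$. Adding a constant to a row of $F^a$ changes nothing.

We use the following interpolation device, which goes back to [2]. Let $S\subseteq[L]$ with $|S|\le s$. Let $I$ be the Lagrange interpolant of prescribed values on $S$, with $I=0$ if $S$ is empty. The polynomial
$$\phi(t)=I(t)-C'\,t^{2(s-|S|)}\prod_{j\in S}(t-j)^2 \tag{3}$$
has degree $2s$ and leading coefficient $-C'$, and it takes the prescribed values on $S$. For all large $C'$ it lies below any given bound on $[L]\setminus S$.

**Proof of part 2.** Apply (3) to every row of every head, with $s=k$ and a common $C'$. This gives polynomials $\phi_i^a$ for which $(\phi^a_i(j))_{ij}$ is ideal. Let $x_i$ list the numbers $i,i^2,\dots,i^{2k}$, the number $-C'$, and the coefficients of $t,\dots,t^{2k-1}$ in each $\phi^a_i$. This takes $(2k-1)h+2k+1$ coordinates.

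Every head reads the first $2k$ coordinates as the key. Head $a$ reads its own coefficients, followed by $-C'$, as the query. Then $F^a_{ij}=\phi^a_i(j)-\phi^a_i(0)$. ∎

For part 1, split the hidden state into blocks $x^1,\dots,x^{w+1}$ and consider the logit
$$-\sum_{\ell=1}^w\langle x_i^{\ell+1},x_j^\ell\rangle .$$
Block $\ell$ will hold a large multiple of the $\ell$-th piece of the key, plus a small multiple of the $(\ell-1)$-th piece of the query. The two vectors then occupy $w+1$ blocks instead of $2w$.

This creates three kinds of unwanted products. The shift has no cycles, so geometrically decreasing scales make two kinds negligible. The third kind, a key multiplied by a key, is very large. It is nonpositive, so it does no harm where $A^1_{ij}=0$. We will choose the keys so that it vanishes where $A^1_{ij}\ne0$.

### 3.3 Proof of Theorem 1: construction of $X,W_{\mathcal Q},W_{\mathcal K}$ through a block shift

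Let $w=\max(2,\lceil25/\delta\rceil)$ and take $k_{\min}\ge w$. If $h>k$, part 2 already gives $d_{hid}\le2kh+2k\le(2+\delta)kh$. So assume $h\le k$.

A *chain* is a sequence $(T^1,\dots,T^w)$ of subsets of $[L]$, called *classes*, such that
$$A^1_{ij}=0\quad\text{for all }i\in T^{\ell+1},\ j\in T^\ell,\ 1\le\ell<w. \tag{4}$$
Let $\mathcal S$ be the list of the $hL$ row supports of the pattern. For $S\in\mathcal S$, a class $T$ *serves* $j\in S$ if $j\in T$ and $|S\cap T|\le B$, where $B=4w^3+4w^2$.

**Lemma 1.** *For every $w\ge2$ there is $\eta>0$ such that, for all large $k$, there is an integer $p=p(w,k)$ with*
$$wp(2B+1)\le(2+6/w)k$$
*and the following property. For every $k$-pattern with $h\le k$ in which $A^1$ is $\eta$-block-bounded, there are $p$ chains whose classes serve all but at most $3k/w$ elements of each $S\in\mathcal S$.*

The proof is in Appendix A. Denote the chains by $(T^1_c,\dots,T^w_c)$ for $c\in[p]$. Put $b=p(2B+1)$ and $s=\lfloor3k/w\rfloor$.

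**Keys.** Define
$$K_j^\ell=\Big(\mathbf 1[j\in T_c^\ell]\cdot(1,j,\dots,j^{2B})\Big)_{c\in[p]}\in\mathbb R^b,\qquad K_j^*=(1,j,\dots,j^{2s}).$$
These vectors are nonnegative. By (4),
$$\langle K_i^{\ell+1},K_j^\ell\rangle\ge0,\quad\text{with equality whenever }A^1_{ij}\ne0. \tag{5}$$

**Queries.** Fix a head $a$ and a row $i$ with support $S$. Let $S'$ be the set of unserved elements of $S$, so $|S'|\le s$. By (3), some polynomial $\phi$ of degree at most $2s$ equals $\log A^a_{ij}$ at each $j\in S'$ and is at most $\tau$ on $[L]\setminus S'$.

Assign each $j\in S\setminus S'$ to one class that serves it. For each class $T$ with $|S\cap T|\le B$, use (3) to choose $\phi_T$ of degree at most $2B$ such that:

- $\phi_T(j)=\log A^a_{ij}-\phi(j)$ for the elements $j$ assigned to $T$;
- $\phi_T=0$ on the rest of $S\cap T$;
- $\phi_T\le0$ on the rest of $[L]$.

For the other classes set $\phi_T=0$. Then $G^a_{ij}=\phi(j)+\sum_{T\ni j}\phi_T(j)$ satisfies (2). Collecting the coefficients of these polynomials into vectors gives
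$$G^a_{ij}=\langle Q_i^{a,*},K_j^*\rangle+\sum_{\ell=1}^w\langle Q_i^{a,\ell},K_j^\ell\rangle. \tag{6}$$

**Weights.** Let $d=wb+2s+1$. A hidden state consists of blocks
$$x=(x^1,\dots,x^{w+1},\,y,\,y',\,u^2,\dots,u^h),\qquad x^\ell\in\mathbb R^b,\quad y,y'\in\mathbb R^{2s+1},\quad u^a\in\mathbb R^d .$$
Every head reads the key $(x^1,\dots,x^w,y)$. Head 1 reads the query $(-x^2,\dots,-x^{w+1},y')$, and head $a\ge2$ reads the query $u^a$. These maps depend only on $w,k,h$.

Since $b\le5k/w$ and $2s+1\le7k/w$,
$$d\le(2+13/w)k,\qquad d_{hid}=hd+b+2s+1\le(2+25/w)kh .$$

**Input.** For a large number $N$, put $\beta_\ell=N^{w+1-\ell}$. With the conventions $K_i^{w+1}=0$ and $Q_i^{1,0}=0$, set
$$x_i^\ell=\beta_\ell K_i^\ell-\frac{Q_i^{1,\ell-1}}{\beta_{\ell-1}},\qquad y_i=K_i^*,\qquad y_i'=Q_i^{1,*},\qquad u_i^a=\Big(\frac{Q_i^{a,1}}{\beta_1},\dots,\frac{Q_i^{a,w}}{\beta_w},Q_i^{a,*}\Big).$$
For $1\le\ell\le w$,
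$$
\begin{aligned}
-\langle x_i^{\ell+1},x_j^\ell\rangle={}&\langle Q_i^{1,\ell},K_j^\ell\rangle-\beta_{\ell+1}\beta_\ell\langle K_i^{\ell+1},K_j^\ell\rangle\\
&+\frac{\beta_{\ell+1}}{\beta_{\ell-1}}\langle K_i^{\ell+1},Q_j^{1,\ell-1}\rangle-\frac{\langle Q_i^{1,\ell},Q_j^{1,\ell-1}\rangle}{\beta_\ell\beta_{\ell-1}} .
\end{aligned}
$$
The vectors $K$ and $Q$ do not depend on $N$, so the second line is $O(N^{-2})$. By (6),
$$F^1_{ij}=\Big(G^1_{ij}-\sum_{\ell=1}^w\beta_{\ell+1}\beta_\ell\langle K_i^{\ell+1},K_j^\ell\rangle\Big)+O(N^{-2}).$$
By (5), the matrix in parentheses is ideal for every $N$. For $a\ge2$, the identity $x_j^\ell/\beta_\ell=K_j^\ell+O(N^{-3})$ gives $F^a=G^a+O(N^{-3})$. Taking $N$ large proves Theorem 1. ∎

### 3.4 Proof of Theorem 2: containers for the marked entries

Append the thresholds to the hidden state, so that each token becomes a point of $\mathbb R^D$ with $D=d_{hid}+h$. A sample of $r$ of the threshold inequalities cuts $\mathbb R^D$ into $O(r^D)$ cells. Since few entries are marked, almost all tokens lie in a single cell. That cell is a polytope, and it splits into only $O(r^{\lfloor D/2\rfloor})$ simplices. Each token is both a query and a key, and the main point is to find one simplex that describes it in both roles.

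A function on $\mathbb R^D\times\mathbb R^D$ is *bi-affine* if it is affine in each argument separately.

**Lemma 2.** *Fix $D\ge2$, $h,J\ge1$ and $C>0$. Put $m=\lfloor D/2\rfloor$ and $r=L^{1/(2m)}$. Let $V_1,\dots,V_J$ be a partition of $[L]$, and let $\Pi$ be a union of some blocks $V_t\times V_{t'}$ with $t\neq t'$. There is a family of at most $r^{(m+o(1))L}$ pairs $(U,\Gamma)$, called containers, with*
$$U\subseteq[L],\quad|U|=o(L),\qquad\Gamma\subseteq\Pi,\quad|\Gamma|\le L^2r^{-1+o(1)},$$
*that has the following property. Let $z_1,\dots,z_L\in\mathbb R^D$, let $g_1,\dots,g_h$ be bi-affine, and suppose that*
$$E=\{(i,j)\in\Pi:\ g_a(z_i,z_j)<0\text{ for some }a\}$$
*has at most $CL$ elements. Then for some container, each pair in $E$ lies in $\Gamma$ or has an index in $U$.*

The proof is in Appendix B.

We also need an estimate for random patterns. To sample a support, give each row and each column $k$ stubs and match row stubs to column stubs uniformly. Then condition on having no repeated position. The probability of this event tends to a positive constant [23].

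Since $n!/(n-u)!\ge(n/e)^u$, any $u\le kL$ given positions are all nonzero with probability at most
$$O(1)\cdot k^{2u}\frac{(kL-u)!}{(kL)!}\le O(1)\cdot\Big(\frac{ek}{L}\Big)^u, \tag{7}$$
uniformly in $u$. By independence, the right-hand bound also holds for positions spread over several heads. Let $\mathrm{nz}(\Gamma)$ count the triples $(a,i,j)$ with $(i,j)\in\Gamma$ and $A^a_{ij}\neq0$. A union bound gives
$$\mathbb P[\mathrm{nz}(\Gamma)\ge u]\le O(1)\cdot\Big(\frac{e^2kh\,|\Gamma|}{uL}\Big)^u. \tag{8}$$

Split $[L]$ into $J$ nearly equal intervals, and let $\Pi$ consist of all off-diagonal blocks. Its complement has at most $2L^2/J$ positions. For a large constant $J$, (8) shows that w.h.p. the complement carries at most $\zeta L/4$ nonzeros.

Take the containers of Lemma 2 for $D=d_{hid}+h$. By (8), the probability that some container has $\mathrm{nz}(\Gamma)\ge(m+\zeta/4)L$ is at most
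$$r^{(m+o(1))L}\cdot r^{-(1-o(1))(m+\zeta/4)L}\longrightarrow0. \tag{9}$$
Assume that the pattern avoids both exceptional events. Neither event involves the weights or the input.

Now take any weights, input and thresholds. Within a row, $M^a_{ij}$ is ordered like $F^a_{ij}$. So there are reals $\theta_i^a$ such that $(a,i,j)$ is marked exactly when $F^a_{ij}>\theta^a_i$. Put
$$z_i=(x_i,\theta_i^1,\dots,\theta_i^h),\qquad g_a\big((x,\theta),(x',\theta')\big)=\theta^a-x^\top W^a_{\mathcal Q}(W^a_{\mathcal K})^\top x' .$$
Lemma 2 supplies a container $(U,\Gamma)$. Every marked nonzero lies outside $\Pi$, lies in $\Gamma$, or has an index in $U$. For large $L$, their number is at most
$$\zeta L/4+(m+\zeta/4)L+2kh|U|\le(m+\zeta)L .$$
This proves Theorem 2. ∎

**Proof of Corollary 1.** If $d_{hid}<(2k-1)h$, then $m\le kh-1$. Under (1) with $\epsilon_1\le1$, suitable thresholds mark exactly the $khL$ nonzeros. This contradicts Theorem 2 with $C=kh$ and $\zeta=1/2$.

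For the upper bound, fix $k'\le k$. By (7), the expected number of $k'\times k'$ submatrices of $A^1$ with more than $2k'$ nonzeros is $O(L^{2k'}L^{-2k'-1})$. So w.h.p. there are none. In particular, $A^1$ is $(2/k)$-block-bounded. If $kh$ is large, then $k$ or $h$ is large. For large $k$, use part 1 of Theorem 1. For large $h$, use part 2, which is within a factor $1+3/h$ of $(2k-1)h$.

For the error bound, mark the entries with $M^a_{ij}>\zeta/k$. There are at most $khL/\zeta$ of them. Theorem 2 gives
$$\frac1{hL}\sum_{a,i,j}\min(A^a_{ij},M^a_{ij})\le\frac{m+\zeta}{kh}+\zeta .$$
The average total variation distance is one minus the left side, which proves the bound.

For the converse, König's theorem splits each support into $k$ perfect matchings. Keep $k'$ of them and give each retained entry the value $1/k'$. Each new row is at distance $1-k'/k$ from the old one. The new $A^1$ is w.h.p. $(2/k')$-block-bounded as a $k'$-nonzero-bounded matrix, so Theorem 1 applies as before. ∎

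### 3.5 The case of causal self-attention

In causal self-attention, row $i$ is normalized over $j\le i$. Targets are lower triangular, and (1) is required for $j,j'\le i$.

**Corollary 2.** *Theorem 1 holds for causal self-attention. For $k\ge2$, $h\geq 1$ and all large $L$, some lower triangular $k$-pattern with $(3/k)$-block-bounded matrices requires $d_{hid}\ge(2k-1)h$ whenever $\epsilon_1\le1$.*

For $k=1$ the only lower triangular target is the identity.

*Proof.* Masking preserves the ratios of unmasked entries, which gives the first claim.

For the second, let $J=4kh$ and $n=\lfloor L/J\rfloor$. Split $[L]$ into consecutive intervals with $|V_2|=\dots=|V_J|=n\le|V_1|$. In each head, tokens of $V_1$ attend to themselves, and tokens of $V_2$ attend to distinct tokens of $V_1$. For $2\le t<J$, put an independent uniform $k$-regular support on $V_{t+1}\times V_t$.

The union $\Pi$ of these random blocks is unmasked and carries $(kh-\frac12-o(1))L$ nonzeros. On $\Pi$, (7) holds with $n$ in place of $L$. Hence w.h.p. each $k\times k$ submatrix has at most $2k$ nonzeros in $\Pi$ and at most $k$ outside it. The calculation (9) also shows that w.h.p. every container has $\mathrm{nz}(\Gamma)<(m+\frac14)L$.

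Under (1), thresholds mark exactly the nonzeros within $\Pi$. Lemma 2 then gives $kh-\frac12\le m+\frac14+o(1)$. Thus $m\ge kh$, that is, $d_{hid}\ge(2k-1)h$. ∎

## 4 Related work

**Expressive power of attention matrices.** The fixed-weight question, the sparsity class and criterion (1) come from [13]. Bhojanapalli et al. [8] fix the input and vary the weights. Adler [1] studies the total key dimension needed to store a graph in the weights.

Sanford, Hsu and Telgarsky [18] realize sparse averages with dimension $O(k\log L)$ at low precision, and with dimension $O(k)$ using cyclic polytopes. Their model allows an arbitrary tokenwise map before attention, and our $d_{hid}$ is the width after that map. Bangachev et al. [6] show that dimension $\Theta(k\log(L/k))$ is necessary and sufficient to retrieve all $k$-sets with the optimal order of margin. Sharing keys between heads is the multi-query attention of Shazeer [19].

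**Sign rank and graph embeddings.** Alon, Frankl and Rödl [2] give sign rank at most $2k+1$ for matrices with $k$-sparse rows. Chanpuriya et al. [10] use their argument for exact node embeddings. The bound is tight when all $k$-sets occur as rows [3], but that matrix has far more than $k$ nonzeros per column.

For bounded degrees, the standard lower bound counts sign patterns with Warren's theorem [22], as in [3]. In our setting it compares $L^{(d_{hid}+h+o(1))L}$ sign patterns with $L^{(kh-o(1))L}$ supports, and gives $d_{hid}\ge(k-1)h$.

Bhattacharjee and Dasgupta [7] study dimension and robustness for embeddings of directed graphs. For one vector per vertex and one bilinear form per relation, Wang, Gemulla and Li [21] show that twice the sum of the rounding ranks suffices. With the moment curve this gives about $4kh$. Badreddine et al. [5] note that the necessary and sufficient dimension of such models is unknown. Our results determine it asymptotically for random sparse relations when targets are ranked within each row.

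**Random sampling and semi-random methods.** Each step in the proof of Lemma 2 is a weak form of Matoušek's shallow cuttings [14]. These build on the sampling arguments of Clarkson [11] and of Haussler and Welzl [12]. We apply the step to successive groups of tokens, each time against the simplices already chosen. Lemma 1 uses Rödl's nibble [17], with a reweighting familiar from Johansson's colouring method [16].

## 5 Limitations

Our constructions use real inputs whose range grows with $L$ and with the accuracy. They do not replace the logarithmic bounds of [6, 13, 18] when norms or precision are restricted. The lower bound holds under any such restriction, but only for $L$ large in terms of $k$ and $h$. The constants $\eta$ and $k_{\min}$ depend very poorly on $\delta$, and we report no experiments.

For one head and patterns with dense submatrices, we do not determine the worst-case constant. Our bounds there are $2k-1$ and $4k$. Lemma 1 does need some hypothesis: a set of $k$ tokens that all attend to one another, and to themselves, cannot meet two consecutive classes of a chain.

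## 6 Conclusion

Typical $k$-sparse attention patterns cost $2k-1$ hidden coordinates per head, up to lower-order terms. This is the room needed for the polynomial queries alone. Keys add asymptotically nothing, because they can be shared between heads or stored in the same coordinates as the queries. With fewer coordinates, no choice of weights recovers the pattern, and the recoverable attention mass falls linearly with the hidden size.

## Appendix A. Random chains and proof of Lemma 1

We use three standard results.

- **Efron–Stein inequality** [9]. If $\Phi$ is a function of independent Bernoulli variables with means $q_e$, then $\operatorname{Var}\Phi\le\sum_eq_e\,\mathbb E(\Delta_e\Phi)^2$. Here $\Delta_e\Phi$ is the change caused by flipping variable $e$.
- **Bounded differences** [9]. If each of $n$ independent variables can change $\Phi$ by at most $c$, then $\mathbb P[\Phi\ge\mathbb E\Phi+t]\le\exp(-2t^2/(nc^2))$.
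- **Local lemma** [4]. Consider finitely many events, each of probability at most $\pi$ and each mutually independent of all but at most $\Delta$ others. If $e\pi(\Delta+1)\le1$, then with positive probability none occurs.

Let $H$ be the $0/1$ support matrix of $A^1$, and let $S_i$ be the support of its $i$-th row. A *step* goes from $i$ to an element of $S_i$. The row and column sums of $H$ are at most $k$, so $\|H\|_2\le k$.

### A.1 A random chain with small variance

**Lemma 3.** *For all $w\ge2$ and $\nu\ge1$ there are $\Lambda,\eta>0$ with the following property. Suppose that $k\ge2\Lambda$, that $A^1$ is $\eta$-block-bounded, and that $0<q\le\nu/k$. Then there is a random chain, determined by independent Bernoulli variables $\xi_j^\ell$ of mean at most $\Lambda/k$, such that:*

1. *$\mathbb P[j\in T^\ell]=q$ for all $j$ and $\ell$.*
2. *$\operatorname{Var}|S\cap T^\ell|\le q|S|+1$ for every set $S$ with $|S|\le k$.*
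3. *The event $j\in T^\ell$ implies $\xi_j^\ell=1$. It depends only on variables of tokens reachable from $j$ in fewer than $w$ steps.*

*Proof.* Put $\Lambda_1=\nu$, $\Lambda_{\ell+1}=\nu e^{2\Lambda_\ell}$ and $\Lambda=\Lambda_w$. Write $q_j^\ell$ for the mean of $\xi^\ell_j$. Start with $q_j^1=q$ and $T^1=\{j:\xi_j^1=1\}$. Then define
$$Y_i^\ell=\mathbf 1[S_i\cap T^\ell=\emptyset],\qquad q_i^{\ell+1}=\frac q{\mathbb EY_i^\ell},\qquad T^{\ell+1}=\{i:\xi_i^{\ell+1}Y_i^\ell=1\}.$$
If all $q_j^\ell\le\Lambda_\ell/k\le1/2$, then $\mathbb EY_i^\ell\ge(1-\Lambda_\ell/k)^k\ge e^{-2\Lambda_\ell}$. Hence $q_i^{\ell+1}\le\Lambda_{\ell+1}/k$, and the definition is valid by induction. Property (4) and claims 1 and 3 follow directly.

Claim 2 is clear for $T^1$. For $T^{\ell+1}$, condition on $\xi^1,\dots,\xi^\ell$. Then $|S\cap T^{\ell+1}|$ is a sum of independent indicators, with conditional mean
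$$\Phi=\sum_{i\in S}q_i^{\ell+1}Y_i^\ell .$$
Its total variance is therefore at most $q|S|+\operatorname{Var}\Phi$.

To bound $\operatorname{Var}\Phi$, define row vectors
$$v^\ell=k^{-1}\mathbf 1_S^\top H,\qquad v^{n-1}=v^n\operatorname{diag}(\xi^n)H\quad(2\le n\le\ell).$$
Suppose that flipping $\xi_j^n$ changes $Y_i^\ell$. Then there is a walk $i\to j_\ell\to\dots\to j_n=j$ with $\xi^{n'}_{j_{n'}}=1$ for all $n<n'\le\ell$. There are $kv_j^n$ such walks starting in $S$, so the flip changes $\Phi$ by at most $\Lambda v_j^n$. The Efron–Stein inequality gives
$$\operatorname{Var}\Phi\le\frac{\Lambda^3}k\sum_{n=1}^\ell\mathbb E\|v^n\|_2^2 .$$

The vector $v^n$ is independent of $\xi^n$. Splitting the second moment into squared mean and variance,
$$\mathbb E\big[\|v^{n-1}\|_2^2\mid v^n\big]\le\|v^n\operatorname{diag}(q^n)H\|_2^2+\sum_j(v_j^n)^2q_j^n|S_j|\le(\Lambda^2+\Lambda)\|v^n\|_2^2 .$$

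The entries of $v^\ell$ lie in $[0,1]$ and sum to at most $k$. By block-boundedness, its $k$ largest entries sum to at most $\eta k$, so every other entry is at most $\eta$. Hence $\|v^\ell\|_2^2\le2\eta k$, and
$$\operatorname{Var}\Phi\le2\eta w\Lambda^3(\Lambda^2+\Lambda)^w .$$
This is at most $1$ for small enough $\eta$. ∎

### A.2 Proof of Lemma 1

Put $\alpha=1/w$ and $\mu=4w^3$, so that $B=(1+\alpha)\mu$. Take $\eta$ and $\Lambda$ from Lemma 3 with $\nu=w\mu$. Asymptotics in this proof refer to $k\to\infty$ with $w$ fixed, uniformly in $L$ and the pattern.

We add chains in $n^*=\lceil w\log w\rceil$ rounds. Define
$$\kappa_0=k,\qquad\kappa_{n+1}=e^{-\alpha}\kappa_n+k^{2/3}.$$
Then $\kappa_n=(e^{-\alpha n}+o(1))k$ for $n\le n^*$, and $\alpha k\le\kappa_n\le k$ for $n<n^*$. Let $R_n$ be the set of tokens that belong to no class after $n$ rounds. We maintain
$$|S\cap R_n|\le\kappa_n\quad\text{for all }S\in\mathcal S .$$

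**One round.** Given $R_n$, put $q=\mu/\kappa_n\le\nu/k$. Sample $p_n=\lfloor\alpha/(wq)\rfloor$ independent chains from Lemma 3 and intersect every class with $R_n$. This preserves (4).

For $S\in\mathcal S$, let $U_S=|S\cap R_{n+1}|$. Let $O_S$ be the sum of $|S\cap T|$ over the new classes $T$ with $|S\cap T|>B$.

A token belongs to two given classes of a chain with probability at most $\Lambda^2/k^2$. So each chain covers a given token of $R_n$ with probability at least $wq-O(k^{-2})$. It follows that
$$\mathbb EU_S\le e^{-\alpha}\kappa_n+O(1).$$

For a new class $T$, the variable $Z=|S\cap T|$ has mean at most $\mu$ and variance at most $2\mu$. The function $z/(z-\mu)^2$ decreases for $z>\mu$, so
$$\mathbb E\big[Z\,\mathbf 1[Z>B]\big]\le\frac{B\operatorname{Var}Z}{(B-\mu)^2}\le\frac4{\alpha^2}=\alpha\mu .$$
Therefore $\mathbb EO_S\le wp_n\alpha\mu\le\alpha^2\kappa_n$.

**Concentration.** By claim 3 of Lemma 3, $\mathbb P[Z\ge u]\le\Lambda^u/u!$ for every integer $u\geq1$. So with probability $1-k^{-\omega(1)}$, no new class meets $S$ in more than $\log^2k$ points.

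Define $U_S'$ and $O_S'$ like $U_S$ and $O_S$, but ignoring any such classes. All four variables are at most $k^2$, so this changes the means by $o(1)$. Each of the at most $k$ chains can change $U'_S$ or $O'_S$ by at most $w\log^2k$. By bounded differences,
$$U_S\le\kappa_{n+1},\qquad O_S\le\alpha^2\kappa_n+k^{2/3} \tag{10}$$
hold with probability $1-k^{-\omega(1)}$.

Event (10) depends only on variables of the at most $wk^w$ tokens reachable from $S$ in fewer than $w$ steps. Each token lies in at most $kh\le k^2$ members of $\mathcal S$, so it is reachable from at most $wk^{w+1}$ members. The dependency degree is thus $k^{O(1)}$. By the local lemma, we can fix an outcome in which (10) holds for every $S$. This completes the round.

**Summing over rounds.** Since $\alpha/(1-e^{-\alpha})<1+\alpha$, for large $k$ we have
$$\sum_{n<n^*}\alpha\kappa_n\le(1+\alpha)k .$$
So we have used at most $p=\lfloor(1+\alpha)k/(w\mu)\rfloor$ chains. Add empty chains to reach exactly $p$. Then
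$$wp(2B+1)\le(1+\alpha)(2+2\alpha+1/\mu)k\le(2+6\alpha)k .$$

An unserved element of $S$ either lies in $R_{n^*}$ or is counted by $O_S$ in some round. By (10), the number of such elements is at most
$$\alpha k+\alpha(1+\alpha)k+o(k)\le3\alpha k. \qquad∎$$

## Appendix B. Covering by simplices and proof of Lemma 2

Here a *simplex* is the convex hull of $D+1$ points, not necessarily distinct, which we call its vertices. Implied constants depend only on $D,h,J,C$.

### B.1 Two facts about linear inequalities

First, $n$ affine functions on $\mathbb R^D$ have $O(n^D)$ sign patterns, one for each face of their hyperplane arrangement.

Second, a nonempty bounded polytope $P\subseteq\mathbb R^D$ defined by $n$ inequalities is a union of $O(n^{\lfloor D/2\rfloor})$ simplices. To see this, relax the inequalities by small generic amounts, so that the polytope becomes simple and full-dimensional. By the upper bound theorem [15], it then has $O(n^{\lfloor D/2\rfloor})$ vertices. Its barycentric subdivision has $D!$ simplices per vertex. Let the relaxation tend to zero, and pass to a subsequence on which the number of simplices is constant and their vertices converge. The limiting simplices lie in $P$ and cover it.

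### B.2 Proof of Lemma 2

Fix points $z_i$ and functions $g_a$ as in the statement. We maintain a simplex $\sigma_i\ni z_i$ for each token, starting from $\sigma_i=\{z_i\}$. Write $\sigma\to\sigma'$ if $g_a(z,z')<0$ for some $a$, some $z\in\sigma$ and some $z'\in\sigma'$. By bi-affinity, $z$ and $z'$ can then be taken to be vertices. Call $(i,j)\in\Pi$ a *conflict* if $\sigma_i\to\sigma_j$.

Put $\lambda=\log L$ and $n_t=L\lambda^{3t}/r$. In step $t=1,\dots,J$ we enlarge the simplices of the tokens in $V_t$. We claim that after step $t$ there are at most $Ln_t$ conflicts. Initially there are at most $CL\le Ln_0$, since $r\le\sqrt L$.

**Step $t$.** Form a list $\mathcal F$ of affine functions, allowing repetitions. For each head $a$, each token $j$ and each vertex $v$ of the current $\sigma_j$:

- include $g_a(\cdot,v)$ if $V_t\times\{j\}\subseteq\Pi$;
- include $g_a(v,\cdot)$ if $\{j\}\times V_t\subseteq\Pi$.

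Only tokens outside $V_t$ contribute, and $|\mathcal F|=O(L)$. The *depth* of a point is the number of members of $\mathcal F$ that are negative at it. The tokens of $V_t$ still have $\sigma_i=\{z_i\}$, and each conflict accounts for at most $h(D+1)$ functions. Hence
$$\sum_{i\in V_t}\operatorname{depth}(z_i)\le h(D+1)Ln_{t-1}. \tag{11}$$

Sample each member of $\mathcal F$ independently with probability $1/(\lambda n_{t-1})$. Fix a cube containing all $z_i$, and let $P$ be the part of it where all sampled functions are nonnegative. Each of the following holds with probability $1-o(1)$.

1. *At most $r$ functions are sampled.* The expected number is $O(r/\lambda)$.
2. *At most $L/\sqrt\lambda$ tokens of $V_t$ have $z_i\notin P$.* By (11), the expected number is $O(L/\lambda)$.
3. *Every point of $P$ has depth at most $(D+1)\lambda^2n_{t-1}$.* There are $O(L^D)$ sets of the form $\{f\in\mathcal F:f(z)<0\}$. Each one of larger size is missed by the sample with probability at most $L^{-D-1}$.

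Fix a sample with all three properties, and write $P$ as a union of $O(r^m)$ simplices. For each $i\in V_t$ with $z_i\in P$, replace $\sigma_i$ by one of these simplices that contains $z_i$. Put the other tokens of $V_t$ into $U$, leaving their $\sigma_i$ unchanged.

The number of conflicts involving an enlarged $\sigma_i$, in either direction, is at most the sum of the depths of its vertices. By property 3, this is at most $(D+1)^2\lambda^2n_{t-1}$. For large $L$, the total number of conflicts is now at most
$$Ln_{t-1}\big(1+(D+1)^2\lambda^2\big)\le Ln_t ,$$
as claimed.

**The containers.** After step $J$, let $\Gamma$ be the set of conflicts with both indices outside $U$. Then
$$|U|\le JL/\sqrt\lambda=o(L),\qquad|\Gamma|\le L^2\lambda^{3J}/r=L^2r^{-1+o(1)} .$$
Since $z_i\in\sigma_i$ for all $i$, every pair in $E$ is a conflict. It therefore lies in $\Gamma$ or has an index in $U$.

It remains to count the possible outcomes. All steps together create at most $n'=O(r^m)=O(\sqrt L)$ simplices, which we number. The pair $(U,\Gamma)$ is determined by two pieces of data:

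- for each token, the number of its simplex, or the fact that it lies in $U$;
- the relation $\to$ on these numbers.

Over all choices of points and functions, the number of outcomes is thus at most
$$(n'+1)^L\,2^{(n')^2}=r^{mL}e^{O(L)}=r^{(m+o(1))L}. \qquad∎$$
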